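# Lifting k-integer knapsack inequalities to facets with auxiliary items

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns sequence independent lifting of facets of knapsack sets with a fixed number $k$ of integer variables (and one continuous variable). We treat the facets that stay valid when the variable of best ratio is allowed to be negative. These are all the non trivial facets if $k=2$, or if the capacity is at least $A^2$, where $A$ is the largest of the $k$ weights. For each such facet we compute a non-dominated and maximal superadditive valid lifting function and a set of auxiliary weights. The lifted inequality defines a facet whenever the knapsack has items of these weights and all its weights are at least $3A^2$ below the capacity.

The number of auxiliary weights is polynomial in a lattice point count $\nu$, and the running time is polynomial in $\nu$ and the input size. For all but a fraction $\delta$ of the weight vectors in $\{1,\dots,H\}^k$, $\nu$ is polynomial in $\log H$ and $1/\delta$. For pure 2-integer facets we also give a non-dominated function in closed form, computable in polynomial time for all data.

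## 1 Introduction

Lifting goes back to Gomory (1969). Wolsey (1977), Gu, Nemhauser & Savelsbergh (2000) and Atamtürk (2004) showed that a superadditive lifting function yields all the coefficients at once, and that a superadditive lower bound can be used otherwise, usually at the cost of the facet property. Agra & Constantino (2003, 2007) described the lifting function of a 2-integer knapsack facet and built several such bounds. Their strongest functions are shown to be best within a restricted family and on part of the domain, and are not obtained in polynomial time. Atamtürk & Rajan (2004) also used restrictions to two integer variables. Particular facets with two or more integer variables lead to the rounding functions of Dash & Günlük (2006) and Kianfar & Fathi (2009). In fixed dimension, Bhardwaj & Narayanan (2026) derive the integer hull with polynomially many split cuts.

For an arbitrary facet of a group relaxation, the known way to reach a facet of the master polyhedron is Gomory's linear program, whose size is exponential in the input. Richard, Li & Miller (2009) used small linear programs over prescribed families of piecewise linear functions. Basu, Hildebrand & Molinaro (2018) and Köppe & Zhou (2019) construct extreme functions, but start from a complete minimal function. Dey & Wolsey (2010) and Basu, Dey & Paat (2019) studied when a lifting is unique, or becomes unique after one variable is lifted. Our auxiliary items follow this last idea.

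Let $D$ and $a_j\le D$, $j\in N$, be positive integers. The sets studied here are
$$X=\Big\{(y,s)\in\mathbb N_0^{N}\times\mathbb R_+:\sum_{j\in N}a_jy_j\le D+s\Big\},\qquad Y=\{y:(y,0)\in X\}.$$
Keeping only the integer variables in $M=\{1,\dots,k\}$ gives $X_M$ and $Y_M$. Put $A=\max_{j\in M}a_j$.

Our main result, Theorem 3.3, applies to the facets of these restricted sets that we call periodic. This covers every non trivial facet if $k=2$ or $D\ge A^2$. It goes beyond Agra & Constantino in three ways:

- The number $k$ is any constant.
- The function is non-dominated among all superadditive valid lifting functions on the whole of $[0,D]$.
- Once certain auxiliary items are present, the lifting is exact and gives a facet, for any number of further items of weight at most $D-3A^2$.

The running time is polynomial for most weight vectors (Theorem 6.2). We do not prove that it is polynomial in the worst case.

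Section 2 recalls the notions of lifting that we need, and Section 3 states the main theorem. Section 4 builds a function with few pieces, which Section 5 turns into a facet. Section 6 bounds the number of pieces for most weights. Section 7 returns to $k=2$ and gives a closed form that dominates the functions $\psi_2,\dots,\psi_6$ of Agra & Constantino. Two technical proofs are in the Appendix.

## 2 Lifting and superadditivity

Both sets are treated together. In the pure case, $s=0$ and everything that refers to $\beta$ is omitted. Constants in $O(\cdot)$ and degrees of polynomials depend only on $k$. Let
$$\sum_{j\in M}\alpha_jy_j\le\alpha+\beta s\tag{2.1}$$
define a facet of $conv(X_M)$ or $conv(Y_M)$. We assume that it is *non trivial*, that is, not a multiple of a sign constraint or of the knapsack constraint. We scale it so that $\alpha_1,\dots,\alpha_k,\beta$ are coprime integers. They are non negative. A tight point has $s=\max\{0,\sum_j a_jy_j-D\}$, so tight points are integral and $\alpha$ is an integer.

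The *lifting function* of (2.1) is
$$\phi(z)=\min\Big\{\alpha+\beta s-\sum_{j\in M}\alpha_jy_j:\ \sum_{j\in M}a_jy_j\le D-z+s,\ y\in\mathbb N_0^M,\ s\ge0\Big\}.$$

**Definition 2.1** *A superadditive valid lifting function is a function $\psi\le\phi$ on $[0,D]$ with $\psi(z)+\psi(z')\le\psi(z+z')$. It is non-dominated if no other such function is everywhere at least $\psi$. It is maximal if $\psi(z)=\phi(z)$ at every $z$ where sequential lifting of further variables, of arbitrary positive weights, never changes the lifting function.*

The role of symmetry in the next lemma is classical (Gomory 1969).

**Lemma 2.2** *Let $\psi:\mathbb R\to\mathbb R$ be continuous, piecewise linear and superadditive, with slopes in $[0,\beta]$ (non negative slopes in the pure case). Suppose that $\psi(0)=0$, $\psi(a_j)\ge\alpha_j$ for $j\in M$, and $\psi(z)+\psi(D-z)=\alpha$ for all $z$. Then $\psi$ is a non-dominated and maximal superadditive valid lifting function, $\psi(a_j)=\alpha_j$ for $j\in M$, and*
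$$\sum_{j\in N}\psi(a_j)y_j\le\alpha+\beta s\tag{2.2}$$
*is valid. If moreover $\psi(z+a_1)=\psi(z)+\alpha_1$ for all $z$, then every superadditive valid lifting function that is at least $\psi$ on $[0,a_1]$ equals $\psi$ on $[0,D]$.*

**Proof:** If $\sum_ja_jy_j\le D-z+s$, then $\sum_j\psi(a_j)y_j+\psi(z)\le\psi(D+s)\le\alpha+\beta s$. Hence (2.2) is valid, and $\psi$ lies below the lifting functions of both (2.1) and (2.2). Each $y_j$, $j\in M$, is positive at some tight point of (2.1), so $\psi(a_j)=\alpha_j$.

If $\chi\ge\psi$ is superadditive and valid, then $\chi(z)\le\chi(D)-\chi(D-z)\le\alpha-\psi(D-z)=\psi(z)$. Under the last hypothesis, superadditivity extends $\chi\ge\psi$ from $[0,a_1]$ to $[0,D]$.

For $z<D$, a new variable of weight $D-z$ receives a coefficient of at least $\psi(D-z)$. Afterwards the lifting function at $z$ is at most $\psi(z)$. Since also $\phi(D)\le\alpha=\psi(D)$, the function is maximal. □

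Non-domination alone is easy to obtain by reflecting a superadditive function about $D/2$ (see Clautiaux, Alves & Valério de Carvalho 2010). That operation does nothing for small weights, whereas the last assertion of the lemma concerns the weights up to $a_1$.

We use two algorithmic facts. An integer program with a fixed number of variables can be solved in polynomial time (Lenstra 1983). By bisection, its solutions in a box can then be listed in time polynomial in the input size and their number. Also, a vertex of a non empty rational polytope given by inequalities can be found in polynomial time (Schrijver 1986).

## 3 Lifting the k-integer knapsack inequalities

Order the variables so that $\rho=\alpha_1/a_1=\max_{j\in M}\alpha_j/a_j>0$, and put
$$c_j=\rho a_j-\alpha_j\ge0,\qquad T=\rho D-\alpha .$$
With the slack $\sigma=D+s-\sum_{j\in M}a_jy_j$ we have
$$\alpha+\beta s-\sum_{j\in M}\alpha_jy_j=\sum_{j\in M}c_jy_j+\rho\sigma+(\beta-\rho)s-T.\tag{3.1}$$
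Points with $y_1$ large, $y_2=\dots=y_k=0$ and $\sigma=0$ show that $\beta\ge\rho$. Then $T>0$, since otherwise (2.1) would follow from the linear constraints. The same points now give $\beta>\rho$.

**Definition 3.1** *Inequality (2.1) is periodic if it stays valid when the constraint $y_1\ge0$ is dropped.*

**Lemma 3.2** *If $k=2$ or $D\ge A^2$, then (2.1) is periodic.*

The proof is in the Appendix. From now on (2.1) is periodic.

We pass to Gomory's group relaxation. Let $P=\gcd\{a_j:j\in M,\ c_j=0\}$. The *generators* are the items $j\in M$, of weight $a_j$ and cost $c_j$, and two *units*. One unit has weight $1$ and cost $\rho$. The other, absent in the pure case, has weight $-1$ and cost $\beta-\rho$. For $x\in\mathbb Z_P$, let $G(x)$ be the least cost of a multiset of generators whose weight is congruent to $x$. Then $G$ is subadditive and $G(0)=0$.

A multiset of weight congruent to $D$ can be completed to weight $D$ by items of cost zero, with only $y_1$ possibly negative. So (3.1), periodicity and the existence of tight points give
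$$G(D)=T.\tag{3.2}$$

We also need coordinates. Let $a_0\in\{1,-1\}$ and $c_0$ be the weight and cost of the cheaper unit, and let $c_0'\ge c_0$ be the cost of the other ($c_0'=\infty$ in the pure case). Let $I=\{0\}\cup\{j\in M:c_j>0\}$ and $d=|I|\le k$. For $y\in\mathbb Z^I$ define
$$g(y)=\sum_{j\in I}a_jy_j \bmod P,\qquad \kappa(y)=\sum_{j\in I}\kappa_j(y_j),\qquad \|y\|=\max_{j\in I}c_j|y_j|.$$
Here $\kappa_j(t)=c_jt$ for $t\ge0$. For $t<0$, $\kappa_0(t)=c_0'|t|$ and $\kappa_j(t)=\infty$ if $j\neq0$. Thus
$$G(x)=\min\{\kappa(y):g(y)=x\},\qquad \|y\|\le\sum_{j\in I}c_j|y_j|\le\kappa(y).$$
Finally, put $\nu=1$ if $T<1$, and otherwise
$$\nu=\big|\{y\in\mathbb Z^I:\ g(y)=0,\ \|y\|\le T\}\big|.$$

**Theorem 3.3** *Fix $k$, and let (2.1) be a non trivial periodic facet defining inequality. In time polynomial in $\nu$ and the input size, one can compute a set $W\subseteq\{1,\dots,a_1\}$ with $|W|=O(\nu^{(k+1)(k+2)})$ and a description of a function $\psi$, from which $\psi$ can be evaluated within the same time bound. They have the following properties.*

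*(i) $\psi$ is a non-dominated and maximal superadditive valid lifting function on $[0,D]$, and $\psi(z+a_1)=\psi(z)+\alpha_1$.*

*(ii) Suppose that $W\subseteq\{a_j:j\in N\}$ and $a_j\le D-3A^2$ for all $j\in N$. Then (2.2) defines a facet of $conv(X)$, or of $conv(Y)$ in the pure case. Its lifting function equals $\psi$ at every integer of $[0,D-A^2]$.*

*(iii) Inequality (2.2) also defines a facet if $\{1,\dots,a_1\}\subseteq\{a_j:j\in N\}$ and $D\ge2a_1$.*

Neither $W$ nor $\psi$ depends on the items outside $M$.

**Example 3.4** Consider $20y_1+12y_2+15y_3\le2003+s$ and the inequality $7y_1+4y_2+5y_3\le700+s$. Here $P=20$ and $T=21/20$. In twentieths, the positive costs are $4,5,7,13$, and each is congruent to seven times its weight modulo 20. So $20G(x)$ is the least element of $\{0,4,5,7,8,9,\dots\}$ congruent to $7x$, and $G(D)=T$. The decompositions
$$21=3\cdot7=13+2\cdot4=7+4+2\cdot5=4\cdot4+5$$
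show that the inequality defines a facet. Its lifting function is not superadditive, as $\phi(5)=2$ and $\phi(10)=3$.

Now add items of weights 6 and 9 with coefficients 2 and 3. The attainable costs become $\{0,2,3,4,\dots\}$. On the integers of $[0,1603]$ the new lifting function is $\lfloor7z/20\rfloor$, decreased by one when $z\equiv3\pmod{20}$. This function is superadditive.

We look for $\psi$ in the form $\psi(z)=\rho z-\pi(z)$. Let $\Pi$ be the set of functions $\pi:\mathbb Z_P\to\mathbb R$ satisfying
$$\pi(x)+\pi(D-x)=T,\tag{3.3}$$
$$\pi(x)+\pi(x')+\pi(x'')\ge T\quad\text{if }x+x'+x''=D,\tag{3.4}$$
$$\pi(0)=0,\qquad\pi(a)\le c\quad\text{for each generator of weight $a$ and cost $c$.}\tag{3.5}$$
By (3.3) and (3.4), each $\pi\in\Pi$ is subadditive. Hence $\pi\le G$ and $P\pi(x)\ge\pi(0)=0$. It follows that $0\le\pi\le T$, so $\Pi$ is a polytope. It lives in a space of exponential dimension. We will find a face of it that a small linear program describes.

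## 4 A function with few pieces

Throughout this section $T\ge1$. The first lemma uses the fact that (2.1) defines a facet.

**Lemma 4.1** $G(x)\le(k+1)T$ *for all* $x$.

**Proof:** Let $n=k+1$ in the mixed case and $n=k$ in the pure case. Put $L(y,s)=\sum_j\alpha_jy_j-\beta s$, and let $e$ be the unit vector of $y_1$. Take affinely independent tight points $p^1,\dots,p^n$ and set $u^i=p^i-(D/a_1)e$. As $L(u^i)=-T\ne0$, the $u^i$ form a basis of $\mathbb R^n$. They lie in the cone given by $y_2,\dots,y_k,s\ge0$ and $\sum_ja_jy_j\le s$.

Let $z$ be an integer and $v=\lfloor\rho z-(n-1)T\rfloor$. By coprimality there is $p\in\mathbb Z^n$ with $L(p)=v$. Write $p-(z/a_1)e=\sum_i\theta_iu^i$. Then $\sum_i\theta_i=(\rho z-v)/T\ge n-1$. Adding integer multiples of the vectors $p^i-p^n$ to $p$, we may assume that $0\le\theta_i<1$ for $i<n$. This forces $\theta_n\ge0$.

So $p=(y,s)$ satisfies $y_2,\dots,y_k,s\ge0$ and $z+s-\sum_ja_jy_j\ge0$. These numbers describe a multiset of generators of weight congruent to $z$. Its cost is $\rho z-v<(n-1)T+1\le nT$. □

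Consequently $g$ maps the box $\mathcal B=\{y\in\mathbb Z^I:\|y\|\le(k+1)T\}$ onto $\mathbb Z_P$. Put $\varepsilon=T/(40\nu)$.

**Lemma 4.2** *(i) For each $x$ and each integer $m\ge1$, at most $(2m)^d\nu$ vectors $y$ satisfy $g(y)=x$ and $\|y\|\le mT$.*

*(ii) If $\kappa(y)\le20\varepsilon$, then $G(g(y))=\kappa(y)$.*

*(iii) One can list a set $U\subseteq\mathbb Z_P$ of size $O(\nu^d)$ with the following property. For each $x$ there are integer vectors $u^-,u^+\ge0$ with $\kappa(u^\pm)\le\varepsilon$ such that $x-g(u^-)\in U$ and $x+g(u^+)\in U$.*

**Proof:** (i) Cover the region by $(2m)^d$ boxes of diameter $T$. Two such vectors in the same box differ by a vector counted by $\nu$.

(ii) Suppose that $g(y')=g(y)$ and $\kappa(y')<\kappa(y)$. Then $u=y-y'\ne0$ has $g(u)=0$ and $\|u\|\le T/\nu$. The $\nu+1$ vectors $0,u,\dots,\nu u$ contradict the definition of $\nu$.

(iii) Let $m_j=\lfloor\varepsilon/(dc_j)\rfloor+1$. Let $U$ be the image under $g$ of the points of the grid $\prod_jm_j\mathbb Z$ with norm at most $(k+2)T$. Since $m_jc_j>\varepsilon/d$, each coordinate takes $O(\nu)$ values. Given $x$, choose $y\in\mathcal B$ with $g(y)=x$, and round it down and up to the grid. Each rounding costs at most $\sum_jc_j(m_j-1)\le\varepsilon$. □

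For $f:\mathbb Z_P\to\mathbb R$ write $f^*(x)=T-f(D-x)$. A *cone function* has the form $t+G(x-w)$ or $t-G(w-x)$, with $t$ and $w$ fixed. If $f$ is a cone function, so is $f^*$. Cone functions satisfy
$$f(x+x')\le f(x)+G(x'),\tag{4.1}$$
and this property is preserved by minima and maxima.

**Lemma 4.3** *If $\pi=\pi^*$, $\pi$ satisfies (4.1), and $\min\{G,T/3\}\le\pi\le G$, then $\pi\in\Pi$.*

**Proof:** Only (3.4) needs an argument, and it is clear if all three values are at least $T/3$. Otherwise, say $\pi(x')<T/3$. Then $\pi(x')=G(x')$, so $\pi(x)+\pi(x')\ge\pi(x+x')=T-\pi(x'')$. □

The next construction borrows three ideas. Filling in from a grid is due to Gomory & Johnson (1972). Restoring symmetry around the level $T/2$ appears in Basu et al. (2018). Step (4.2) is the operation that extends a Boolean function towards a self-dual one (see Bioch & Ibaraki 1995).

**Proposition 4.4** *Some $\pi^0\in\Pi$ is obtained from $O(\nu^d)$ explicit cone functions by taking $O(\nu^d)$ minima and maxima.*

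**Proof:** Let $f_0=G^*$ and $f_1(x)=T/2-\varepsilon+\min_{w\in U}G(x-w)$. Let $f_2,\dots,f_m$ be the functions
$$h_w(x)=\frac{T+G(2w-D)}2-G(w-x),\qquad w\in U.$$
Each $f_i$ satisfies $f_i\le f_i^*$. For $f_0$ this follows from (3.2). For $f_1$, Lemma 4.2(iii) gives
$$T/2-\varepsilon\le f_1\le T/2\le f_1^*\le T/2+\varepsilon.$$
For the others,
$$h_w^*(x)-h_w(x)=G(w-x)+G(w+x-D)-G(2w-D)\ge0.$$

Define $\ell_0=f_0$ and
$$\ell_i=\max\{\ell_{i-1},\min\{\ell_{i-1}^*,f_i\}\},\quad\text{so that}\quad\ell_i^*=\min\{\ell^*_{i-1},\max\{\ell_{i-1},f_i^*\}\}.\tag{4.2}$$
By induction, $\ell_i(x)\le\ell_i^*(x)$ are the points of $[\ell_{i-1}(x),\ell^*_{i-1}(x)]$ nearest to $f_i(x)$ and $f_i^*(x)$. So these intervals are nested. If the last one has positive length, it equals $\bigcap_i[f_i(x),f_i^*(x)]$. We show that this intersection never has positive length.

Choose $w=x+g(u)\in U$ with $u\ge0$ and $\kappa(u)\le\varepsilon$.

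*Case $G(2w-D)\ge4\varepsilon$.* Then $h_w(x)\ge T/2+\varepsilon\ge f_1^*(x)$, so the intersection has at most one point.

*Case $G(2w-D)<4\varepsilon$.* Write $2w-D=g(v)$ with $\kappa(v)<4\varepsilon$, and put $r=v-2u$. Then $g(r)=2x-D$. The vector $|r|$ of absolute values has $\kappa(|r|)\le6\varepsilon$. Lemma 4.2(iii), applied to $x+g(|r|)$, gives $w'=x+g(u')\in U$ with $u'\ge|r|$ and $\kappa(u')\le7\varepsilon$. Now
$$w'-x=g(u'),\qquad w'+x-D=g(u'+r),\qquad2w'-D=g(2u'+r).$$
The three vectors are non negative and cost at most $20\varepsilon$. Since $\kappa$ is linear on non negative vectors, Lemma 4.2(ii) gives $h_{w'}^*(x)=h_{w'}(x)$. Again the intersection has at most one point.

Hence $\pi^0=\ell_m$ equals $\ell_m^*$. It satisfies (4.1), and
$$\min\{G,T/3\}\le\min\{G,f_1\}\le\ell_1\le\pi^0\le\ell_0^*=G.$$
Lemma 4.3 applies. □

**Proposition 4.5** *In time polynomial in $\nu$ and the input size, one can partition $\mathcal B$ into $O(\nu^{(d+1)(d+2)})$ boxes $K$, each with a corner $u_K$, such that*
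$$\pi(g(y))=\pi(g(u_K))+\kappa(y-u_K)\qquad\text{for all $K$ and all }y\in K\tag{4.3}$$
*holds for $\pi=\pi^0$.*

**Proof:** Let $y\in\mathcal B$. By Lemma 4.1,
$$G(g(y)-w)=\min_u\kappa(y-u),\qquad G(w-g(y))=\min_u\kappa(u-y),$$
where $u$ ranges over the vectors with $g(u)=w$ and $\|u\|\le2(k+1)T$. There are $O(\nu)$ of these by Lemma 4.2(i). So on $\mathcal B$ the function $\pi^0\circ g$ is built by minima and maxima from $R=O(\nu^{d+1})$ *elementary* functions $t+\kappa(y-u)$ and $t-\kappa(u-y)$.

Split the $j$th axis into the values $u_j$ that occur and the intervals between them. This gives at most $(2R+1)^d$ boxes. On each box an elementary function is identically $+\infty$, identically $-\infty$, or affine. In the affine case its slope is $c_j$ in $y_j$ for $j\ne0$, and $c_0$ or $-c_0'$ in $y_0$.

The difference of two finite elementary functions therefore depends on $y_0$ alone. Cutting at the zeros of the non constant differences splits each box into at most $R^2$ boxes. On each of these, any two elementary functions are comparable, so $\pi^0\circ g$ coincides with one of them. Let $u_K$ have the smallest $y_j$ in $K$ for $j\neq0$. Let it have the smallest or the largest $y_0$, according as the slope is $c_0$ or $-c_0'$. Then (4.3) holds.

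All the vectors $u$ and all the required values of $G$ come from integer programs with $d+1$ variables. □

## 5 Lifting to facets

Given $\pi\in\Pi$, assign the cost $\pi(a)$ to a new item of weight $a$. A *bundle* is a finite multiset of generators and new items. By subadditivity, a bundle of weight $z$ costs at least $\pi(z)$. We call it *exact* if equality holds. A set $W$ *spans* $\pi$ if every residue is the weight, modulo $P$, of an exact bundle whose new items have weights in $W$.

**Proposition 5.1** *Within the time and size bounds of Theorem 3.3, one can compute a description of a vertex $\pi$ of $\Pi$ and a set $W\subseteq\{1,\dots,P\}$ that contains $P$ and spans $\pi$.*

**Proof:** *Case $T\ge1$.* Every $\pi\in\Pi$ satisfies (4.3) with "$\le$". So the members of $\Pi$ that satisfy (4.3) form a face $\Pi'$, and $\pi^0\in\Pi'$.

Introduce one variable $t_K$ for each box, and put $F(y)=t_K+\kappa(y-u_K)$ for $y\in K$. For $y,y',y''\in\mathcal B$ impose
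$$F(y)+F(y')=T\quad\text{if }g(y+y')=D,$$
$$F(y)+F(y')+F(y'')\ge T\quad\text{if }g(y+y'+y'')=D.$$
Since $g(\mathcal B)=\mathbb Z_P$, the first condition implies that $F=\pi\circ g$ for a unique $\pi$. Impose also (3.5), using one preimage in $\mathcal B$ of each residue involved. Then $t\mapsto\pi$ is an affine bijection from the solution set onto $\Pi'$.

Fix three boxes $K,K',K''$. On them $F(y)+F(y')+F(y'')$ is $t_K+t_{K'}+t_{K''}$ plus a known affine function of $(y,y',y'')$. Minimizing that function subject to the congruence is an integer program with $3d+1$ variables. So all the constraints for this triple reduce to at most one inequality in $t$. Likewise, the equations for a pair of boxes reduce to at most two inequalities.

This describes $\Pi'$ by a system of size polynomial in $\nu$ and the input size. We compute a vertex of it, which is a vertex $\pi$ of $\Pi$. To evaluate $\pi(x)$, find $y\in\mathcal B$ with $g(y)=x$ and locate its box. By (4.3), the residues $g(u_K)$, represented in $\{1,\dots,P\}$, span $\pi$. We add $P$ to them.

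*Case $T<1$.* Write $\rho=p/q$ in lowest terms. Then $q$ divides $P$, and $T=b/q$ for an integer $b$ with $0<b<q$. With $i(x)=px\bmod q$, take Gomory's mixed integer function
$$\pi(x)=\begin{cases}T\,i(x)/b,&\text{if }i(x)\le b,\\ T\,(q-i(x))/(q-b),&\text{if }i(x)\ge b.\end{cases}$$
It is subadditive and satisfies (3.3) (Gomory 1969). The cost of a generator of weight $a$ is non negative and congruent to $\rho a$ modulo 1, so it is at least $i(a)/q\ge\pi(a)$. Thus $\pi\in\Pi$.

Choose $w^\pm\in\{1,\dots,q\}$ with $i(w^+)=1$ and $i(w^-)=q-1$. Then $W=\{w^+,w^-,q,P\}$ spans $\pi$. Suppose that $\pi\pm\lambda\in\Pi$. Then $\lambda$ vanishes at $D$ and wherever $\pi$ vanishes, and it is additive wherever $\pi$ is. This gives $b\lambda(w^+)=(q-b)\lambda(w^-)=0$, and then $\lambda=0$. So $\pi$ is a vertex. □

**Proof of Theorem 3.3.** Take $\pi$ and $W$ from Proposition 5.1. Put $\psi(z)=\rho z-\pi(z)$ for integer $z$, and interpolate linearly.

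(i) On the integers $\psi$ is superadditive, and $\psi(z)+\psi(D-z)=\alpha$. By (3.5), $\psi(a_j)\ge\alpha_j$ for $j\in M$, $\psi(1)\ge0$ and $\psi(-1)\ge-\beta$. The last two inequalities put the slopes in $[0,\beta]$. The expression $\psi(z+z')-\psi(z)-\psi(z')$ is affine on each triangle cut out by the lines $z,z',z+z'\in\mathbb Z$, and these triangles have integer vertices. So $\psi$ is superadditive on $\mathbb R$, and Lemma 2.2 applies. In particular $\pi(a_j)=c_j$ for $j\in M$. Since $P$ divides $a_1$, we have $\psi(z+a_1)=\psi(z)+\alpha_1$.

(ii) and (iii). For each residue $x$, fix an exact bundle $B_x$ of weight congruent to $x$, made of units and items of $N$, with $B_0$ empty.

In case (ii) we use generators and items with weights in $W$. Any $P$ integers contain a non empty subfamily whose sum is divisible by $P$. Deleting such a subfamily keeps a bundle exact, because costs are non negative. So we may assume that $B_x$ has fewer than $P$ elements, and hence weight less than $A^2$. In case (iii) we let $B_x$ be one item of weight $x\in\{1,\dots,P-1\}$.

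In both cases the following bundles have weight congruent to $D$ and at most $D$:

(a) the union of $B_x$, $B_{x'}$ and $B_{x''}$, where $x+x'+x''=D$;

(b) one unit or item of $N$, of weight $a$, together with $B_{D-a}$.

In case (ii) this follows from $a_j\le D-3A^2$. In case (iii) each weight is congruent to $D$ and less than $D+P$.

An exact bundle of type (a) or (b) costs $T$. Complete it to weight $D$ with copies of an item of weight $P$, whose cost is zero, and let $s$ count its units of weight $-1$. By the computation in (3.1), the result is a feasible point at which (2.2) is tight.

Now let $\sum_{j\in N}\lambda_jy_j=\lambda_0+\lambda_ss$ hold at all tight points of (2.2). Since (2.1) defines a facet, we may subtract a multiple of (2.2) and assume that $\lambda_0=\lambda_s=0$ and $\lambda_j=0$ for $j\in M$. In a tight point of (2.1) with $y_1>0$, replace one copy of item 1 by $a_1/P$ copies of the item of weight $P$. The point stays tight, so that item has coefficient zero too.

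Let $\lambda(x)$ be the sum of the $\lambda_j$ over the items of $B_x$. Bundles of type (a) give $\lambda(x)+\lambda(x')+\lambda(x'')=0$ whenever (3.4) is tight. In particular $\lambda(x)+\lambda(D-x)=0$. Bundles of type (b) then give $\lambda(a_j)=\lambda_j$ for all $j\in N$, and $\lambda(a)=0$ for each unit whose constraint in (3.5) is tight.

So $\lambda$ satisfies the homogeneous form of every constraint of $\Pi$ that is tight at $\pi$. As $\pi$ is a vertex, $\lambda=0$, and all the $\lambda_j$ vanish. The polyhedron is full dimensional, so (2.2) defines a facet.

Finally, in case (ii) let $z\in[0,D-A^2]$ be an integer. Completing $B_{D-z}$ to weight $D-z$ gives a point that is feasible for that capacity and has $\sum_j\psi(a_j)y_j-\beta s=\psi(D-z)=\alpha-\psi(z)$. So the lifting function of (2.2) is at most $\psi(z)$. The reverse inequality was shown in the proof of Lemma 2.2. □

## 6 The number of auxiliary items for most weights

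We now bound $\nu$ in terms of the weights alone. Let $\gamma$ be the largest divisor of $a_1$ all of whose prime factors divide $a_2\cdots a_k$. Let $\omega(\xi)=1/(2\,\mathrm{dist}(\xi,\mathbb Z))$ for $\xi\notin\mathbb Z$, and $\omega(\xi)=0$ for $\xi\in\mathbb Z$. Put
$$S=\frac1{a_1}\sum_{t=1}^{a_1-1}\omega\Big(\frac t{a_1}\Big)\prod_{j=2}^k\omega\Big(\frac{ta_j}{a_1}\Big).$$
Sums of this kind, and their averaging, come from the theory of good lattice points (see Niederreiter 1992). The following lemma is proved in the Appendix.

**Lemma 6.1** $\nu=O\big(\gamma^{k(k+3)}(1+S)\big)$.

**Theorem 6.2** *Fix $k$. Let $H$ be a positive integer and $0<\delta<1$. For all but a fraction $\delta$ of the vectors $(a_1,\dots,a_k)\in\{1,\dots,H\}^k$, the bound*
$$\nu=O\big(\delta^{-(2k^2+6k+1)}(1+\ln H)^k\big)$$
*holds simultaneously for every $D\ge A$ and every non trivial periodic facet of $conv(X_M)$ and $conv(Y_M)$. For these weights, $|W|$ in Theorem 3.3 is polynomial in $\log H$ and $1/\delta$, and the running time is polynomial in these quantities and the input size.*

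**Proof:** Choose the weights independently and uniformly. Fix $a_1$ and $t$, and let $r$ be the denominator of $t/a_1$ in lowest terms. For $j\ge2$, $ta_j/a_1$ is congruent modulo 1 to each multiple of $1/r$ with probability at most $2/r$. Since $\sum_{i=1}^{r-1}\omega(i/r)\le r(1+\ln H)$ for $r\le H$, we obtain
$$\mathbb E\,S\le2^{k-1}(1+\ln H)^k.$$

If $\gamma=m$, then $m$ divides $a_1$, and each prime factor $p$ of $m$ divides one of $a_2,\dots,a_k$. Summing over the assignments of these primes to indices, this event has probability at most $\frac1m\prod_{p\mid m}\frac kp$. Hence
$$\mathbb E\sqrt\gamma\le\prod_{p\text{ prime}}\Big(1+\frac k{p(\sqrt p-1)}\Big)=O(1).$$

By Markov's inequality, $\gamma=O(\delta^{-2})$ and $S=O(\delta^{-1}(1+\ln H)^k)$ with probability at least $1-\delta/k$. Apply this with each of the $k$ indices in the role of 1, and use Lemma 6.1. □

**Remark 6.3** Theorem 6.2 says nothing about the exceptional weights. We do not know whether the dependence on $\nu$ can be removed from Theorem 3.3.

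## 7 A closed form for the 2-integer knapsack inequalities

Let $k=2$ and let (2.1) be a non trivial facet of $conv(Y_M)$. If the facet property of the lifted inequality is not required, there is an explicit function for all data. The names $\mathcal C$, $\psi_i$ and $\psi_i'$ below are those of Agra & Constantino (2003, Section 6).

Let $\Delta=\alpha_1a_2-\alpha_2a_1\ge0$. For $v\in\mathbb Z$, let $r_v\in\{0,\dots,\alpha_1-1\}$ satisfy $\alpha_2r_v\equiv v\pmod{\alpha_1}$. Define
$$x_v=\min\{a_1y_1+a_2y_2:\ \alpha_1y_1+\alpha_2y_2=v,\ y\in\mathbb Z\times\mathbb N_0\}=\frac{a_1v+\Delta r_v}{\alpha_1},$$
and put $z_v=D-x_{\alpha-v}$ and $\eta=x_{\alpha+1}-D$. The sequence $x_v$ is subadditive, and $\eta>0$ by Lemma 3.2.

The facet contains two integer points, so it contains one with $y_2\ge r_\alpha+\alpha_1\ge r_v+r_{\alpha-v}$. The weight of that point is at least $x_v+x_{\alpha-v}$. Together with subadditivity this gives
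$$x_v\le z_v,\qquad z_v+\eta\le x_{v+1},\qquad x_v+z_{v'}\ge z_{v+v'}.\tag{7.1}$$
Let $\bar\psi$ equal $v$ on $[x_v,z_v]$ and be affine on $[z_v,x_{v+1}]$.

The $z_v$ are the right ends of the steps of the lifting function with $y_1$ free. Call $\chi$ a *ramp function* if it vanishes on $[0,z_0]$ and, for $0\le v<\alpha$,
$$\chi(z)=v+\min\{1,(z-z_v)/b_v\}\quad\text{on }[z_v,z_{v+1}],\qquad\text{where }0<b_v\le z_{v+1}-z_v.$$
The members of $\mathcal C$, and $\psi_2,\dots,\psi_6$, are ramp functions.

**Theorem 7.1** *(i) $\bar\psi$ is a non-dominated and maximal superadditive valid lifting function on $[0,D]$.*

*(ii) Every superadditive ramp function is at most $\bar\psi$. So is $\psi_i'$, for $2\le i\le6$, whenever $\psi_i$ is superadditive.*

*(iii) After one extended gcd computation, $\bar\psi(z)$ can be evaluated with a constant number of arithmetic operations and roundings.*

**Proof:** (i) If $\bar\psi(z)=v+t$ with $v\in\mathbb Z$ and $0<t\le1$, then $z\ge(1-t)z_v+tx_{v+1}$. Conversely, this inequality implies $\bar\psi(z)\ge v+t$. Let $z,z'$ correspond to $(v,t),(v',t')$, and put $n=v+v'$. By (7.1) and subadditivity,
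$$z_v+z_{v'}\ge z_n,\qquad x_{v+1}+x_{v'+1}\ge x_{n+2},$$
and both $x_{v+1}+z_{v'}$ and $z_v+x_{v'+1}$ are at least $z_{n+1}\ge x_{n+1}$. If $t+t'\le1$, then
$$\begin{aligned}z+z'&\ge(1-t-t')(z_v+z_{v'})+t(x_{v+1}+z_{v'})+t'(z_v+x_{v'+1})\\&\ge(1-t-t')z_n+(t+t')x_{n+1}.\end{aligned}$$
If $t+t'>1$, then
$$\begin{aligned}z+z'&\ge(1-t')(x_{v+1}+z_{v'})+(1-t)(z_v+x_{v'+1})+(t+t'-1)(x_{v+1}+x_{v'+1})\\&\ge(2-t-t')z_{n+1}+(t+t'-1)x_{n+2}.\end{aligned}$$
In both cases $\bar\psi(z+z')\ge n+t+t'$. The map $z\mapsto D-z$ sends $[x_v,z_v]$ onto $[x_{\alpha-v},z_{\alpha-v}]$, and $a_j\ge x_{\alpha_j}$. So Lemma 2.2 applies.

(ii) Suppose that $z=z_v+b_v<x_{v+1}$. Then $\chi(z)=v+1$ and $D-z>z_{\alpha-v-1}$, so $\chi(z)+\chi(D-z)>\alpha=\chi(D)$. Thus superadditivity forces $b_v\ge x_{v+1}-z_v$ for all $v$, which gives $\chi\le\bar\psi$. The function $\psi_i'$ differs from $\psi_i$ only on the intervals $[x_v,z_v]$ with $v$ divisible by $\alpha_1$, where it equals $v$.

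(iii) Compute $0\le f<\alpha_1$ with $\alpha_2f\equiv-1\pmod{\alpha_1}$. Then $x_v=wv+\Delta\lceil fv/\alpha_1\rceil$, where $w=(a_1-\Delta f)/\alpha_1=-x_{-1}>0$. It suffices to find the largest $v$ with $x_v\le z$. If $f=0$, it is $\lfloor z/w\rfloor$. Otherwise it is
$$\max_{m\in\mathbb Z}\big\lfloor\min\{\alpha_1m/f,\ (z-\Delta m)/w\}\big\rfloor.$$
The first term increases with $m$ and the second does not. They agree at $m=fz/a_1$, so only the floor and the ceiling of this number need to be tried. □

**Example 7.2** For $13y_1+5y_2\le15$ and the facet $3y_1+y_2\le3$, we have $(x_0,\dots,x_3)=(0,5,10,13)$ and $(z_0,\dots,z_3)=(2,5,10,15)$. In $\mathcal C$ the last two steps must have the same ramp length, which is therefore 5. An item of weight 12 receives the coefficient $12/5$ from these functions and from their modifications $\psi_i'$, whereas $\bar\psi(12)=8/3$.

## 8 Appendix

**Proof of Lemma 3.2.** Suppose that some point violates (2.1) and satisfies all the constraints except possibly $y_1\ge0$.

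*Case $D\ge A^2$.* While $y_2+\dots+y_k\ge a_1$, some non empty group of these items has weight divisible by $a_1$. Replacing it by copies of item 1 preserves the weight and the violation. At the end, the items $2,\dots,k$ weigh less than $A^2\le D$, and $y_1<0$ because (2.1) is valid. Setting $y_1=s=0$ gives a feasible violating point, a contradiction.

*Case $k=2$.* Put $\bar\alpha_j=\beta a_j-\alpha_j>0$ and $\bar\alpha=\beta D-\alpha$. A vector $y$ yields a violation exactly when $\alpha_1y_1+\alpha_2y_2>\alpha$ and $\bar\alpha_1y_1+\bar\alpha_2y_2<\bar\alpha$. In the pure case the second condition is replaced by $a_1y_1+a_2y_2\le D$.

Every tight point lies on the line $\alpha_1y_1+\alpha_2y_2=\alpha$ or, in the mixed case, on the line $\bar\alpha_1y_1+\bar\alpha_2y_2=\bar\alpha$. As (2.1) defines a facet, two of them lie on the same line. Write their difference as $(p,-q)$ with $q>0$. One of the two has $y_2\ge q$. So $\alpha_2q\le\alpha$ for the first line, and $\bar\alpha_2q\le\bar\alpha$ for the second.

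Since $\alpha_1/a_1\ge\alpha_2/a_2$, adding $(p,-q)$ does not increase the weight for the first line and does not decrease it for the second. In both cases it preserves violation. So we may assume that $0\le y_2<q$. Then $y_1<0$ by validity, and hence $\alpha_2y_2>\alpha$. For the first line this contradicts $\alpha_2q\le\alpha$. For the second, $\bar\alpha_2y_2<\bar\alpha$, so $(0,y_2)$ yields a violation, again a contradiction. □

**Proof of Lemma 6.1.** We may assume that $T\ge1$. Define $\theta$ by $1/\theta=2(k+2)!\,(k+2)\gamma^{k+2}$.

*Case 1: $G(\gamma x)\le\theta T$ for all $x$.* Let $c$ be the cost vector of the generators of positive cost. It has at most $k+1$ entries. For a tight point of (2.1), let $p$ list the multiplicities of these generators, namely the $y_j$ with $c_j>0$, the slack $\sigma$, and $s$. By (3.1), $c\cdot p=T$.

Write $p=\gamma p'+r$ with integers $0\le r_i<\gamma$. By (3.2), the part $\gamma p'$ is a cheapest multiset for its residue, so it costs at most $\theta T$. Call a generator *cheap* if its cost is at most $\theta T$. The other generators have $p_i'=0$, hence $p_i<\gamma$. The cheap ones contribute at most $(k+2)\gamma\theta T$ to $c\cdot p$. So the vector $\bar p$, obtained by setting the cheap entries to zero, has entries less than $\gamma$ and satisfies
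$$|1-c\cdot\bar p/T|\le(k+2)\gamma\theta.$$

We claim that the equations $\xi\cdot\bar p=1$, one for each tight point, have a common solution. Otherwise some minimal linear dependence $\sum_l\mu_l\bar p^{\,l}=0$ has $\sum_l\mu_l\ne0$. It has at most $k+2$ terms. By Cramer's rule we can take integers $\mu_l$ with $|\mu_l|\le(k+1)!\,\gamma^{k+1}$. Then
$$1\le\Big|\sum_l\mu_l\Big|=\Big|\sum_l\mu_l\big(1-c\cdot\bar p^{\,l}/T\big)\Big|\le(k+2)!\,(k+2)\gamma^{k+2}\theta=\frac12,$$
which is impossible.

Choose a solution $\xi$ that vanishes on the cheap generators. Then $\xi\cdot p=1$ on the facet. The entries of $p$ are affine functions of $(y,s)$ with independent linear parts, because only $\sigma$ involves $y_1$. The equation of a facet is unique up to scaling, so $\xi=c/T$. Thus no generator is cheap, and $\nu\le(2/\theta+1)^k$.

*Case 2: $G(\gamma x)>\theta T$ for some $x$.* Then $P$ does not divide $\gamma$. Since $\gcd(a_1,a_j)$ divides $\gamma$ for $j\ge2$, all these $j$ have $c_j>0$. So $P=a_1$ and $I=\{0,2,\dots,k\}$. The number $q=a_1/\gamma$ is coprime to every $a_j$, $j\in I$.

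Put $m_j=\lfloor\theta T/(k\gamma c_j)\rfloor+1$. If $0\le y_j<m_j$ for all $j\in I$, then $\kappa(\gamma y)\le\theta T$. So no such $y$ satisfies $\sum_ja_jy_j\equiv x\pmod q$. Counting solutions with additive characters gives
$$0=\sum_{t=0}^{q-1}\zeta^{-tx}\prod_{j\in I}\ \sum_{y_j=0}^{m_j-1}\zeta^{ta_jy_j},$$
where $\zeta=\exp(2\pi\mathrm i/q)$. The term $t=0$ is $\prod_jm_j$. For $t\ne0$, the inner sum has modulus at most $\omega(ta_j/q)$. Hence $\prod_jm_j\le a_1S$.

By Lemma 4.1, each of the $a_1$ residues has at least $\nu$ preimages of norm at most $(k+2)T$. Therefore
$$\nu a_1\le\prod_{j\in I}\Big(\frac{2(k+2)T}{c_j}+1\Big)\le\Big(\frac{2k(k+2)\gamma}\theta+1\Big)^k\prod_{j\in I}m_j=O\big(\gamma^{k(k+3)}a_1S\big).\qquad\square$$

## References

Agra, A. & Constantino, M. (2003), Lifting 2-integer knapsack inequalities, Technical report, University of Lisbon, Centro de Investigação Operacional.

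Agra, A. & Constantino, M. (2007), 'Lifting two-integer knapsack inequalities', *Mathematical Programming* **109**, 115–154.

Atamtürk, A. (2004), 'Sequence independent lifting for mixed-integer programming', *Operations Research* **52**, 487–490.

Atamtürk, A. & Rajan, D. (2004), Valid inequalities for mixed-integer knapsack from two-integer variable restrictions, Research report, University of California at Berkeley.

Basu, A., Dey, S. & Paat, J. (2019), 'Nonunique lifting of integer variables in minimal inequalities', *SIAM Journal on Discrete Mathematics* **33**, 755–783.

Basu, A., Hildebrand, R. & Molinaro, M. (2018), 'Minimal cut-generating functions are nearly extreme', *Mathematical Programming* **172**, 329–349.

Bhardwaj, A. & Narayanan, V. (2026), Split cuts in fixed integer dimensions, arXiv:2611.02169.

Bioch, J. & Ibaraki, T. (1995), 'Decompositions of positive self-dual Boolean functions', *Discrete Mathematics* **140**, 23–46.

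Clautiaux, F., Alves, C. & Valério de Carvalho, J. (2010), 'A survey of dual-feasible and superadditive functions', *Annals of Operations Research* **179**, 317–342.

Dash, S. & Günlük, O. (2006), 'Valid inequalities based on simple mixed-integer sets', *Mathematical Programming* **105**, 29–53.

Dey, S. & Wolsey, L. (2010), 'Two row mixed-integer cuts via lifting', *Mathematical Programming* **124**, 143–174.

Gomory, R. (1969), 'Some polyhedra related to combinatorial problems', *Linear Algebra and its Applications* **2**, 451–558.

Gomory, R. & Johnson, E. (1972), 'Some continuous functions related to corner polyhedra', *Mathematical Programming* **3**, 23–85.

Gu, Z., Nemhauser, G. & Savelsbergh, M. (2000), 'Sequence independent lifting in mixed integer programming', *Journal of Combinatorial Optimization* **4**, 109–129.

Kianfar, K. & Fathi, Y. (2009), 'Generalized mixed integer rounding inequalities: facets for infinite group polyhedra', *Mathematical Programming* **120**, 313–346.

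Köppe, M. & Zhou, Y. (2019), All cyclic group facets inject, arXiv:1807.09758.

Lenstra, H. (1983), 'Integer programming with a fixed number of variables', *Mathematics of Operations Research* **8**, 538–548.

Niederreiter, H. (1992), *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM.

Richard, J.-P., Li, Y. & Miller, L. (2009), 'Valid inequalities for MIPs and group polyhedra from approximate liftings', *Mathematical Programming* **118**, 253–277.

Schrijver, A. (1986), *Theory of Linear and Integer Programming*, John Wiley & Sons.

Wolsey, L. (1977), 'Valid inequalities and superadditivity for 0-1 integer programs', *Mathematics of Operations Research* **2**, 66–77.
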